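\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\cball}[2]{\overline{B}(#1,#2)}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\crad}{\operatorname{cr}}
\newcommand{\tbb}{\operatorname{tbb}}
\newcommand{\gV}{\mathrm{g}V}
\newcommand{\dgV}{\mathrm{dg}V}

\begin{document}

\title{A direct convergence proof for self-triggered
$k$-order coverage control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-order self-triggered centroid algorithm of Tabatabai, Ajina and
Nowzari deploys agents over a convex polygon using outdated position
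information. A short, self-contained proof is given that its
trajectories approach the set of centroidal configurations, for every
initial configuration, every bounded density, and every trigger
threshold between zero and the diameter of the polygon. One exchange
argument shows that the steps of the agents tend to zero, and this
replaces the set-valued invariance analysis of the original proof. The
term centroidal has its usual meaning whenever the $k$-order Voronoi
cells form a partition, in particular when the positions are distinct.
Where coincident agents make the cells overlap, each agent is allowed
its own way of breaking ties. An example with three agents, $k=2$ and
the largest threshold shows that the convergence statement is false
without this convention.
\end{abstract}

\section{Introduction}\label{se:intro}

This paper concerns a network of mobile agents that must spread over a
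region in which every event is served by the $k$ agents nearest to it.
Such a requirement arises, for instance, when several sensors are
needed to locate one target. A natural rule is for each agent to move
toward the centroid of the set of points that it serves. Computing this
centroid requires the current positions of other agents, and therefore
constant communication.

Tabatabai, Ajina and Nowzari~\cite{TAN} removed this requirement. In
their algorithm an agent uses old data to compute a ball containing its
centroid, moves toward the ball, and asks for new data when the ball
has become too large. Their main result~\cite[Proposition~VI.1]{TAN}
asserts that the network still approaches the centroidal
configurations. Our purpose is to give a simpler proof of this result.

\paragraph*{Literature review}
Coverage control by motion toward Voronoi centroids was developed
in~\cite{CMKB} and extended to higher-order partitions in~\cite{JSAL}.
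The self-triggered algorithm for $k=1$ is due to Nowzari and
Cort\'es~\cite{NC}, as is the bound on the centroid error that is
rederived below. Triggered schemes with other communication models or
dynamics appear in~\cite{ATN,ZKSLH}, both for $k=1$.

The only convergence proof for the $k$-order algorithm that we know of
is the one in~\cite{TAN}, which follows~\cite{NC}. It embeds the
algorithm in a set-valued dynamical system on the memories of all the
agents. It then shows that limit sets are weakly positively invariant,
and identifies them by two arguments by contradiction. The set-valued
map has to be closed, and this is deduced from the continuity of the
motion law, which is asserted without proof.

Several ideas used here come from optimization. Bounding the decrease
of the objective by mass-weighted squared steps is standard for Lloyd's
algorithm; see~\cite[Lemma~3.5]{PCP}. There the weights are removed by
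a separate nondegeneracy theorem~\cite{EJR}, which concerns exact,
synchronous iterations with $k=1$. Combining vanishing steps with
bounded waiting times is the usual treatment of essentially cyclic
coordinate descent; compare~\cite{Tseng}. Following the directions of
the bisectors of merging points is a device found in~\cite{PY}. None of
these results is assumed below.

\paragraph*{Statement of contributions}
The main contribution is a proof based on three observations.
\begin{enumerate}
\item A long step by any agent lowers the objective by a definite
amount, however small the mass of that agent's cell. Hence the steps
tend to zero.
\item Every agent obtains exact data at bounded intervals.
\item An agent with exact data takes a short step only if it is close
to its centroid.
\end{enumerate}
Only the first needs a new argument, which consists of exchanging one
agent for another in a set of $k$ agents. The proof uses no set-valued
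map, no invariance principle, no continuity of the uncertain cells, and
no lower bound on the masses.

The result covers the full range of parameters and initial conditions
of~\cite{TAN}. As there, convergence means convergence to a set. One
point of the original statement has to be corrected. The analysis
in~\cite{TAN} treats the $k$-order cells as a partition, which can fail
when agents coincide. At every limit configuration whose cells do form
a partition, we obtain exactly the conclusion of~\cite{TAN}. At the
others we obtain it with ties broken separately for each agent. A
second contribution is an example, independent of the proof, showing
that this qualification cannot be dropped.

\paragraph*{Organization}
Section~\ref{se:pre} fixes notation and Section~\ref{se:statement}
describes the deployment problem. Sections~\ref{se:partition}
and~\ref{se:design} recall the uncertain cells and the algorithm, and
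prove the facts about them that are needed. Convergence is proved in
Section~\ref{se:convergence}. The example occupies
Section~\ref{se:example}, and Section~\ref{se:conclusions} concludes.

\section{Preliminaries}\label{se:pre}

Throughout, $S\subset\real^2$ is a compact convex polygon and the
density $\phi:S\to\real_{\ge0}$ is bounded and measurable. A measurable
set $A\subset S$ has mass and centroid
\[
M_A=\int_A\phi(x)\,dx,\qquad C_A=\frac1{M_A}\int_A x\,\phi(x)\,dx,
\]
the latter when $M_A>0$. A \emph{null set} is a set of zero area. We
write $\cball{q}{r}$ for a closed ball and $\crad(A)$ for the radius of
the smallest closed ball containing $A$, so that
$\diam(A)\le2\crad(A)$.

Let $\pi$ be the point of $\cball{q}{r}$ nearest to $p$. The
\emph{to-ball-boundary} map $\tbb(p,d,q,r)$ returns the point $p'$ of
the segment $[p,\pi]$ with $\nm{p'-p}=\min\{d,\nm{\pi-p}\}$. It
satisfies
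\begin{equation}\label{eq:tbb}
\langle p'-p,\;c-p'\rangle\ge0\qquad\text{for all }c\in\cball{q}{r}.
\end{equation}
Indeed, $\langle\pi-p,c-\pi\rangle\ge0$ because the ball is convex, and
both $p'-p$ and $\pi-p'$ are nonnegative multiples of $\pi-p$.

\section{Problem statement}\label{se:statement}

\subsection{$k$-order Voronoi partitions}

Let $1\le k<n$ and $P=(p_1,\dots,p_n)\in S^n$. The letter $J$ always
denotes a $k$-element subset of $\{1,\dots,n\}$. Its closed $k$-order
cell is
\[
V_J=\{x\in S:\nm{x-p_a}\le\nm{x-p_b}\ \ \forall a\in J,\ b\notin J\}.
\]
A \emph{Voronoi partition} for $P$ is a measurable choice, for each
$x\in S$, of a set $I(x)$ of $k$ nearest agents; that is,
$x\in V_{I(x)}$. The \emph{dominant cell} of agent $i$ is then
\[
W_i=\{x\in S: i\in I(x)\}.
\]
Call $P$ \emph{regular} if the cells $V_J$ overlap only in null sets.
This holds whenever the positions are distinct. For regular $P$, every
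Voronoi partition gives $W_i=\bigcup_{J\ni i}V_J$ up to a null set, and
this union is the dominant cell of~\cite{TAN}.

\begin{definition}\label{de:centroidal}
A configuration $P$ is \emph{centroidal} if, for each agent $i$, some
Voronoi partition for $P$ satisfies
\[
\int_{W_i}(x-p_i)\,\phi(x)\,dx=0 .
\]
\end{definition}

For regular $P$ the choice of partition is immaterial, and this is the
condition of~\cite{TAN}: $p_i=C_{W_i}$ for every agent whose centroid
exists.

\subsection{Objective and agent model}

The coverage objective is
\begin{gather*}
\HH(P)=\frac1k\int_S f(x,P)\,\phi(x)\,dx,\\
f(x,P)=\min_J\sum_{j\in J}\nm{x-p_j}^2 .
\end{gather*}
The minimum is attained at $J=I(x)$ for any Voronoi partition.

Time is discrete, and an agent travels at most $d=v_{\max}\Delta t>0$
in one step. It always knows its own position. It learns the current
positions of the others by performing an \emph{update}, and all agents
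update at time $0$. The problem is to drive $P(t)$ to the set of
centroidal configurations.

Two conventions make the algorithm well defined in cases that
\cite{TAN} does not address. Along a trajectory, ties in $I(x)$ are
broken in favor of the smaller index. An agent uses its own position in
place of the centroid of a set of zero mass, and reads a mass ratio
$0/0$ as $0$.

\section{Space partition with uncertain information}
\label{se:partition}

Suppose that at time $t$ agent $i$ holds data from an update at time
$t_0<t$. It then knows that $p_j\in D_j$ for every $j$, where
$D_i=\{p_i\}$ and, for $j\ne i$,
\[
D_j=\cball{p_j(t_0)}{\rho},\qquad
\rho=\min\{(t-t_0)d,\ \diam(S)\}.
\]
The \emph{guaranteed cell} $\gV_J$ is the set of $x\in S$ such that
\[
\max_{y\in D_a}\nm{x-y}\le\min_{y\in D_b}\nm{x-y}
\qquad\forall a\in J,\ b\notin J .
\]
The \emph{dual-guaranteed cell} $\dgV_J$ is defined in the same way
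with $\max$ and $\min$ interchanged. Thus
$\gV_J\subset V_J\subset\dgV_J$. Agent $i$ forms
\[
L=\bigcup_{J\ni i}\gV_J,\qquad U=\bigcup_{J\ni i}\dgV_J .
\]
These sets enclose its true dominant cell:
\begin{equation}\label{eq:sandwich}
L\cup W_i\cup\{p_i\}\subset U,\qquad L\setminus W_i\text{ is null}.
\end{equation}
The inclusion holds because its left side lies in
$\bigcup_{J\ni i}V_J$. For the second claim, let
$x\in\gV_J\setminus W_i$ with $i\in J$. There is then some
$b\in I(x)\setminus J$, and
$\nm{x-p_b}\le\nm{x-p_i}\le\min_{y\in D_b}\nm{x-y}$. So $p_b$ is the
point of the ball $D_b$ nearest to $x$. Since $\rho>0$, this confines
$x$ to a ray determined by $b$.

\section{The self-triggered centroid algorithm}\label{se:design}

At each time, every agent first applies the update decision policy and
then the motion control law. These are the rules of~\cite{TAN}. The
multiple-steps-ahead policy given there computes the same update times
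in advance.

\subsection{Motion control}

An agent $i$ with old data sets
\begin{equation}\label{eq:qr}
q=C_L,\qquad r=2\crad(U)\Big(1-\frac{M_L}{M_U}\Big).
\end{equation}
An agent that has just updated has $L=U=W_i$, and sets $q=C_{W_i}$ and
$r=0$. In both cases it moves to
\[
p_i'=\tbb(p_i,d,q,r),
\]
which lies in $[p_i,q]\subset S$. We write $s_i=\nm{p_i'-p_i}$ for the
length of the step.

\begin{lemma}\label{lm:motion}
At every time and for every agent $i$,
\[
\int_{W_i}\big(\nm{x-p_i}^2-\nm{x-p_i'}^2-s_i^2\big)\phi(x)\,dx\ge0 .
\]
Moreover, $s_i=0$ if $M_{W_i}=0$.
\end{lemma}

\begin{proof}
If $M_{W_i}=0$, then $M_L=0$, so $q=p_i$ and $s_i=0$. Suppose
$M_{W_i}>0$. The expression in parentheses equals
$2\langle p_i'-p_i,x-p_i'\rangle$, so the integral is
$2M_{W_i}\langle p_i'-p_i,C_{W_i}-p_i'\rangle$. By~\eqref{eq:tbb} it
suffices to show that $C_{W_i}\in\cball{q}{r}$. This is trivial at an
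update. At other times, \eqref{eq:sandwich} puts $q$ and $W_i$ in one
ball of radius $\crad(U)$. Since $\int_L(x-q)\phi(x)\,dx=0$,
\begin{align*}
\nm{C_{W_i}-q}
&=\frac1{M_{W_i}}\Big\|\int_{W_i\setminus L}(x-q)\phi(x)\,dx\Big\|\\
&\le2\crad(U)\Big(1-\frac{M_L}{M_{W_i}}\Big)\le r.\qedhere
\end{align*}
\end{proof}

\subsection{Update decision policy}

Fix a threshold $\varepsilon\in[0,\diam(S)]$. Agent $i$ updates when
the values~\eqref{eq:qr} computed from its old data satisfy
\begin{equation}\label{eq:trigger}
r\ge\max\{\nm{q-p_i},\varepsilon\}.
\end{equation}

\begin{lemma}\label{lm:wait}
After each update, an agent updates again within
$N=\lceil\diam(S)/d\rceil$ steps.
\end{lemma}

\begin{proof}
If the data of agent $i$ are $N$ steps old, then $\rho=\diam(S)$. For
$x\in S$ and $b\ne i$, the distance from $x$ to $D_b$ is then zero, and
the farthest point of $D_b$ is at distance at least $\diam(S)$. Hence
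$L\subset\{p_i\}$ and $U=S$. So $r=2\crad(S)\ge\diam(S)$,
and~\eqref{eq:trigger} holds.
\end{proof}

\section{Convergence analysis}\label{se:convergence}

The main result is the following form
of~\cite[Proposition~VI.1]{TAN}.

\begin{proposition}\label{prop:main}
Let $1\le k<n$, $\varepsilon\in[0,\diam(S)]$ and $P(0)\in S^n$. Under
the self-triggered centroid algorithm, every limit point of $P(t)$ is
centroidal in the sense of Definition~\ref{de:centroidal}, and the
distance from $P(t)$ to the set of such configurations tends to zero.
In particular, every regular limit point satisfies $p_i=C_{W_i}$ for
all $i$ with $M_{W_i}>0$.
\end{proposition}

The proof rests on one lemma. An agent that takes a long step comes
noticeably closer to some small patch of $S$. Each point of the patch
either is served by an agent that moved appreciably, or gains by
exchanging one of its agents for the one that approached. In both cases
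the objective falls.

\begin{lemma}\label{lm:steps}
For every agent $i$, $s_i(t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Consider one step from $P$ to $P'$, and let $I$ be the Voronoi
partition for $P$. Put
\[
G(x)=\sum_{j\in I(x)}s_j^2
+\Big[\sum_{j\in I(x)}\nm{x-p_j'}^2-f(x,P')\Big].
\]
Both terms are nonnegative. Summing Lemma~\ref{lm:motion} over the
agents gives
\begin{equation}\label{eq:descent}
k\HH(P)-k\HH(P')\ge\int_S G(x)\phi(x)\,dx\ge0 .
\end{equation}

Fix $\delta>0$ and put $\eta=\delta^2/(8\diam(S))$. Divide $S$, once
and for all, into finitely many measurable patches of diameter at most
$\eta$. We claim that whenever $s_i\ge\delta$, we have $G\ge\eta^2$ on
some patch of positive mass.

By Lemma~\ref{lm:motion}, $M_{W_i}>0$, and the points $z\in W_i$ with
$\nm{z-p_i}^2-\nm{z-p_i'}^2\ge\delta^2$ form a set of positive mass.
Choose such a point $z$ in a patch $Q$ of positive mass. Factoring the
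difference of squares gives
\begin{equation}\label{eq:closer}
s_i\ge\nm{z-p_i}-\nm{z-p_i'}\ge\frac{\delta^2}{2\diam(S)}=4\eta .
\end{equation}
Let $x\in Q$. If $s_j\ge\eta$ for some $j\in I(x)$, then
$G(x)\ge\eta^2$. Otherwise $i\notin I(x)$ by~\eqref{eq:closer}. Since
$i\in I(z)$, there is an agent $j\in I(x)\setminus I(z)$, and it
satisfies $\nm{z-p_j}\ge\nm{z-p_i}$. Using $s_j<\eta$,
$\nm{x-z}\le\eta$ and~\eqref{eq:closer}, we obtain
\begin{align*}
\nm{x-p_j'}&\ge\nm{z-p_j}-2\eta\\
&\ge\nm{z-p_i'}+2\eta\ge\nm{x-p_i'}+\eta .
\end{align*}
Exchanging $j$ for $i$ in $I(x)$ thus lowers the sum of squared
distances from $x$ to the new positions by at least $\eta^2$. So the
bracket in $G(x)$ is at least $\eta^2$, which proves the claim.

By~\eqref{eq:descent}, each step with $s_i\ge\delta$ lowers $k\HH$ by
at least $\eta^2$ times the least positive mass of a patch. As $\HH$ is
nonnegative and never increases, there are only finitely many such
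steps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $P(t_m)\to P^*$ with $t_m\to\infty$, and fix an agent $i$. Replace
each $t_m$ by the next update time of this agent. The delay is at most
$N$ by Lemma~\ref{lm:wait}, so $P(t_m)\to P^*$ still holds by
Lemma~\ref{lm:steps}. At an update,
$s_i=\min\{d,\nm{C_{W_i}-p_i}\}$. Hence $\nm{C_{W_i}-p_i}\to0$ along
$t_m$, and so
\begin{equation}\label{eq:residual}
\int_{W_i(t_m)}\big(x-p_i(t_m)\big)\phi(x)\,dx\to0 .
\end{equation}

It remains to pass to the limit. Take a subsequence along which each
pair of agents either always coincides, or is always distinct with
$(p_a-p_b)/\nm{p_a-p_b}$ convergent. In the second case the bisector of
the pair converges to a line. For $x$ off these finitely many lines,
the ranking of the agents by distance from $x$, with ties broken by
index, is eventually constant. So $I(x)$ is eventually a fixed set
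$I^*(x)$, which by continuity of distances consists of $k$ nearest
agents for $P^*$. Extended to the lines by the index rule, $I^*$ is a
Voronoi partition for $P^*$. Dominated convergence
in~\eqref{eq:residual} gives $\int_{W_i^*}(x-p_i^*)\phi(x)\,dx=0$ for
its dominant cell $W_i^*$.

Thus every limit point is centroidal. The statement about distance
follows because $S^n$ is compact.
\end{proof}

If all limit points are regular and have dominant cells of positive
mass, the same passage to the limit applies to the centroids along any
convergent subsequence. It gives $\nm{p_i(t)-C_{W_i(t)}}\to0$ for every
$i$.

\begin{remark}[Local updates]
As in the convergence analysis of~\cite{TAN}, an update above refreshes
all positions. The implementation in~\cite{TAN} polls only nearby
agents and forms $L$ and $U$ from those alone. The proof covers this
variant too.

Write $o_j=p_j(t_0)$. Agent $i$ polls the agents with
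$\nm{o_j-o_i}<R$. Here $R$ is so large that every $z\in S$ on the
circle $\Gamma$ of radius $R/2$ about $o_i$ has $k$ polled agents at
distance less than $R/2$. Suppose some agent is not polled, so that
$\Gamma$ meets $S$. Let $l$ be $i$ or an unpolled agent, and let
$x\in S$. If $[x,o_l]$ meets $\Gamma$ at $z$, then $k$ polled agents
$j\ne i$ satisfy
\begin{equation}\label{eq:local}
\nm{x-o_j}<\nm{x-z}+R/2\le\nm{x-o_l}.
\end{equation}
With $l=i$, this shows that the cell computed at time $t_0$ lies
strictly inside $\Gamma$. Unpolled agents are farther away than agent
$i$ there, so this cell is exactly $W_i$.

At later times $U$ still contains $W_i$, since omitting competitors
enlarges a dominant cell. Let $x\ne p_i$ lie in a cell $\gV_J$,
$J\ni i$, formed from the polled agents. Each polled $b\notin J$ has
$\nm{x-o_b}\ge\nm{x-p_i}+\rho\ge\nm{x-o_i}$, so $x$ is strictly inside
$\Gamma$ by~\eqref{eq:local} with $l=i$. For each unpolled $l$,
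\eqref{eq:local} then supplies a polled $j\notin J$ whose constraint in
$\gV_J$ implies that of $l$. So $x$ lies in the guaranteed cell formed
from all agents. Thus~\eqref{eq:sandwich} holds, and the subsequent
proofs are unchanged.
\end{remark}

\section{An example with merging agents}\label{se:example}

Definition~\ref{de:centroidal} lets the partition depend on the agent
when the configuration is not regular. This freedom is necessary. In
the following example two agents overtake each other forever, and each
happens to update only while it is behind.

\begin{proposition}\label{prop:example}
Let $n=3$, $k=2$, $S=[0,100]\times[-1000,1000]$, $\phi\equiv1$, $d=10$
and $\varepsilon=\diam(S)$. Start the agents at $(1,0)$, $(4,0)$ and
$(43,0)$. Their positions remain distinct and converge to
$P^*=((25,0),(25,0),(75,0))$. At every time some agent is at distance
more than $25$ from its centroid. No configuration in a sufficiently
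small neighborhood of $P^*$ has $p_i=C_{W_i}$ for all $i$, either for a
single Voronoi partition or for the closed cells
$W_i=\bigcup_{J\ni i}V_J$.
\end{proposition}

\begin{proof}
By symmetry the agents stay on the horizontal axis, whose points we
identify with their abscissae. If the positions are $u<v<w$, the
centroids of the three dominant cells are
\[
T,\quad 50,\quad T+50,\qquad\text{where }T=(u+w)/4 .
\]

\emph{Agents with old data.} Let $F$ be the half of $S$ where
$|x_2|>500$. The distances from $x\in F$ to any two points of $S$ on
the axis differ by at most $100^2/(2|x_2|)<10\le\rho$. Hence
$F\subset U\setminus L$. It follows that $2\crad(U)=\diam(S)$ and
$M_L\le M_U/2$, so $r>1000>\nm{q-p_i}$. An agent therefore moves only
when it updates, and it updates exactly when $M_L=0$.

Let its position be $p$, and let $y<z$ be its records of the other two
agents. If $z-y<2\rho$, then $L$ is empty and the agent updates. If
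$z-y>2\rho$ and $z-p>\rho$, then $L$ contains all points of $S$ near
the origin and the agent does not update.

\emph{The first steps.} These rules give
\[
\begin{array}{c|ccc|c}
t&p_1&p_2&p_3&\text{agents updating}\\\hline
0&1&4&43&1,2,3\\
1&11&14&53&3\\
2&11&14&63&1,3\\
3&18.5&14&68.5&2,3
\end{array}
\]

\emph{The induction.} We claim that for all $t\ge3$,
\begin{equation}\label{eq:inv}
\begin{gathered}
14\le u<v<T<25,\\
v\ge18,\qquad 68\le w\le T+50 .
\end{gathered}
\end{equation}
We also claim that agent $3$ updates at every time, agent $1$ at times
$2,5,8,\dots$ and agent $2$ at times $3,6,9,\dots$, and that each of
the last two is leftmost when it updates.

Under~\eqref{eq:inv} we have $v-u<20$, so agent $3$ updates again at
the next time. A leftmost agent that updates records a gap $w-v$
strictly between $40$ and $60$, and stays more than $20$ to the left of
the recorded $w$. This is also true of agent $1$ at time $2$. Its next
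update therefore comes exactly three steps later.

Next, \eqref{eq:inv} gives $T-u=(w-3u)/4<10$ and $T+50-w<10$, so the
updating agents reach their centroids in one step. The ordered
positions become
\[
(v,\,T,\,T+50)\qquad\text{or}\qquad(u,\,v,\,T+50),
\]
according as the leftmost agent updates or not. In the first case
agents $1$ and $2$ change order, and the new value of $T$ lies in
$(T,25)$. In the second case it lies in $[T,25)$. So~\eqref{eq:inv} and
the schedule persist.

\emph{The limit.} The sequences $u,v,w$ are nondecreasing and bounded.
The first transition occurs infinitely often, so the limits satisfy
$u=v=T$ and $w=T+50$. This gives $T=25$. The middle agent is always to
the left of $25$, while its centroid is $50$.

Finally, consider a configuration tending to $P^*$. Under either
reading, $W_1$ and $W_2$ each contain the left half of $S$ up to a set
of vanishing area, and together they cover $S$. One of them thus
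contains at least half of the right half. Its centroid has abscissa at
least $100/3-o(1)$, whereas the agent has abscissa $25+o(1)$.
\end{proof}

The example does not depend on the conventions of
Section~\ref{se:statement}. The positions are distinct, the true cells
have positive mass, and when $M_L=0$ the test~\eqref{eq:trigger} holds
for every $q\in S$. It also shows that the motion law is not continuous
at $P^*$: the centroid of agent $1$ jumps from about $25$ to $50$ as it
passes agent $2$.

\section{Conclusions}\label{se:conclusions}

The convergence of the $k$-order self-triggered centroid algorithm
follows from two facts: the steps tend to zero, and every agent obtains
exact data at bounded intervals. The uncertain cells serve only to
enclose the true centroid and to force an eventual update. Every
regular limit configuration is centroidal in the sense of~\cite{TAN}.
At the remaining limit configurations the same holds with ties broken
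separately for each agent, and in general no common choice is possible.

\begin{thebibliography}{10}

\bibitem{TAN}
D.~Tabatabai, M.~Ajina, and C.~Nowzari, ``Self-triggered distributed
$k$-order coverage control,'' arXiv:1903.04726, 2019.

\bibitem{CMKB}
J.~Cort\'es, S.~Mart\'{\i}nez, T.~Karatas, and F.~Bullo, ``Coverage
control for mobile sensing networks,'' \emph{IEEE Trans. Robot.
Autom.}, vol.~20, no.~2, pp.~243--255, 2004.

\bibitem{JSAL}
B.~Jiang, Z.~Sun, B.~D.~O. Anderson, and C.~Lageman, ``Higher order
mobile coverage control with application to localization,''
arXiv:1703.02424, 2017.

\bibitem{NC}
C.~Nowzari and J.~Cort\'es, ``Self-triggered coordination of robotic
networks for optimal deployment,'' \emph{Automatica}, vol.~48, no.~6,
pp.~1077--1087, 2012.

\bibitem{ATN}
M.~Ajina, D.~Tabatabai, and C.~Nowzari, ``Asynchronous distributed
event-triggered coordination for multi-agent coverage control,''
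arXiv:1910.10803, 2019.

\bibitem{ZKSLH}
Y.~Zhou, L.~Kong, S.~Sosnowski, Q.~Liu, and S.~Hirche, ``Distributed
event- and self-triggered coverage control with speed constrained
unicycle robots,'' arXiv:2107.14580, 2021.

\bibitem{PCP}
L.~Portales, E.~Cazelles, and E.~Pauwels, ``On the sequential
convergence of Lloyd's algorithms,'' arXiv:2405.20744, 2024.

\bibitem{EJR}
M.~Emelianenko, L.~Ju, and A.~Rand, ``Nondegeneracy and weak global
convergence of the Lloyd algorithm in $\real^d$,'' \emph{SIAM J. Numer.
Anal.}, vol.~46, no.~3, pp.~1423--1441, 2008.

\bibitem{Tseng}
P.~Tseng, ``Convergence of a block coordinate descent method for
nondifferentiable minimization,'' \emph{J. Optim. Theory Appl.},
vol.~109, no.~3, pp.~475--494, 2001.

\bibitem{PY}
G.~Pag\`es and J.~Yu, ``Pointwise convergence of the Lloyd algorithm in
higher dimension,'' arXiv:1401.0192, 2014.

\end{thebibliography}

\end{document}
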